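# SVM-Optimization with Noisy Labels and the Smoothed Complexity of Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two line search strategies of LibSVM on instances with $\ell$ variables whose cost function has a random linear term, as in Support Vector regression with noisy labels. For Gaussian kernels in fixed dimension, and for kernels of polylogarithmic rank, the first order strategy reaches tolerance $\tau$ after $\tilde O(\ell^{3/2}+\ell\log 1/\tau)$ expected iterations. The second order strategy needs $O(\ell^2)+\tilde O(\ell\log 1/\tau)$. The data points and the starting point may be chosen by an adversary, and no condition number appears. We show that the exponents $3/2$ and $2$ are both attained on kernels of logarithmic rank. (Theorem 10 covers arbitrary kernels and gives the dependence on all parameters.)

## 1 Introduction

Kernel SVMs are commonly trained by the SMO-algorithm [11], which changes two dual variables per iteration by exact line search. The pair is chosen either by steepest descent (the Maximum Violating Pair strategy MVP [8]) or by the second order strategy WSS2 [5] of current LibSVM [2]. Both reach high accuracy on kernel matrices that are singular or numerically singular. We ask how many iterations they need on noisy data.

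The closest earlier work is that of List and Simon [10]. For $\ell$ variables, a box of side length $C$ and a bounded kernel, they prove that both strategies are within $\epsilon$ of optimality after $O(\ell^3C^2/\epsilon)$ iterations. If the Hessian has condition number $\kappa$, they obtain $O(\ell^2\kappa\log 1/\epsilon)$. However, $\kappa$ is superpolynomial in $\ell$ for a Gaussian kernel in fixed dimension, and it is infinite in regression. The first bound is then the best explicit one that we know of.

We carry out a smoothed analysis [14] in the bounded-density model of Beier and Vöcking [1]: the coefficients of the linear term are independent and have bounded densities. In regression these coefficients come from the labels, so the model describes ordinary label noise. For the kernels named in the abstract, with $C$ and the noise level fixed, we show the following.

- MVP needs $\tilde O(\ell^{3/2})$ iterations and WSS2 needs $O(\ell^2)$, plus $\tilde O(\ell)$ iterations per digit of accuracy in both cases. Strict convexity and non-degeneracy are not assumed.
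- Neither exponent can be lowered for this class of kernels. Without noise, both strategies can need $\Omega(\ell^2)$ iterations. Thus noise speeds up steepest descent by a polynomial factor, while the second order strategy remains quadratic.
- The bound for MVP extends to arbitrary classification data if the linear term is perturbed once, by less than the stopping tolerance.

For arbitrary positive semidefinite kernels we obtain linear convergence at a polynomial rate.

The difficulty is that a step can be cut arbitrarily short by the box. Without an equality constraint, such steps can be charged to earlier long steps [7]. With it, a tiny amount of mass can be passed from variable to variable. These are the "swap steps" of [9], and they lead [12] to replace SMO by a method with larger working sets. List and Simon show that they delay progress by at most $2\ell$ iterations. Our main observation is that the variables in which MVP leaves such a remainder all lie close to the lower or upper envelope of a few gradients. Noise makes such sets small, and this reduces the amortized delay from $\ell$ to about $\sqrt\ell$.

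We also need a quantitative growth bound for the cost function. Growth from large reduced costs is used for other coordinate methods in [13, Section 5] and [6]. Qualitative growth under generic linear perturbations is known [4], and linear rates under random perturbations of smooth problems are studied in [3].

## 2 Definitions, Notations and Facts

Let $[\ell]=\{1,\dots,\ell\}$, let $\vec e$ be the all-ones vector, and let $\vec e_i$ be the $i$-th unit vector. We consider instances
$$\min\ f(x)=\tfrac12x^\top Qx-w^\top x\quad\text{s.t.}\quad \vec e^{\,\top}x=b,\quad l\le x\le u=l+C\vec e. \tag{1}$$
Here $Q\in\mathbb R^{\ell\times\ell}$ is positive semidefinite with $Q_{ii}\le L$, and there is more than one feasible solution. We fix an optimal solution $x^{opt}$ and write $\Delta(x)=f(x)-f(x^{opt})$ and $g(x)=Qx-w$.

**Example 1:** Normalized C-SV Classification and the 1-class SVM have the form (1). So does SV Regression with labels $y_1,\dots,y_N$, kernel matrix $G$ and tube width $\varepsilon_0>0$. In that case $\ell=2N$, $b=0$, $x_i\in[0,C]$, $x_{N+i}\in[-C,0]$, and
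$$f(x)=\tfrac12c^\top Gc-y^\top c+\varepsilon_0\sum_{i=1}^N(x_i-x_{N+i}),\qquad c_i=x_i+x_{N+i}.$$

**The strategies.** For feasible $x$, put
$$\alpha(x)=\min_{i:\,x_i<u_i}g_i(x),\qquad \beta(x)=\max_{j:\,x_j>l_j}g_j(x),\qquad \delta(x)=\max\{0,\beta(x)-\alpha(x)\}.$$
Then $x$ is optimal iff $\delta(x)=0$. Since $\Delta(x)\le g(x)^\top(x-x^{opt})$, we have
$$\Delta(x)\le\tfrac12\delta(x)\|x-x^{opt}\|_1\le\tfrac12C\ell\,\delta(x). \tag{2}$$

Both strategies pick $i$ with $x_i<u_i$ and $g_i(x)=\alpha(x)$, and then some $j$ with $x_j>l_j$ and $g_j>g_i$. Let $q_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}\le4L$. MVP chooses $j$ so as to maximize $g_j$. WSS2 maximizes the *unconstrained cost-reduction* $(g_j-g_i)^2/(2q_{ij})$, where division by zero gives $\infty$. The next solution is
$$x'=x+\theta(\vec e_i-\vec e_j),\qquad \theta=\min\{u_i-x_i,\ x_j-l_j,\ (g_j-g_i)/q_{ij}\}.$$
We say that $i$ is *raised* and $j$ is *lowered*. A variable strictly between its bounds is *free*. For both strategies,
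$$f(x)-f(x')\ge\frac{\theta(g_j-g_i)}2\qquad\text{and}\qquad\frac{(g_j-g_i)^2}{2q_{ij}}\ge\frac{\delta(x)^2}{8L}. \tag{3}$$

As in LibSVM, the algorithm stops when $\delta(x)\le\tau$. We assume exact arithmetic and no shrinking. Let $T(\tau)$ be the largest number of iterations over all starting points and all ways of breaking ties. By (2), the choice $\tau=2\epsilon/(C\ell)$ yields a solution within $\epsilon$ of optimality. Along a run $x^{(0)},x^{(1)},\dots$ we use the short-hands $g^{(t)},\alpha_t,\beta_t,\delta_t,\Delta_t,\theta_t$.

**The smoothed model.** An instance is *$\phi$-smoothed* if $Q,b,l,u$ are fixed and $w_1,\dots,w_\ell$ are independent, with finite means and densities bounded by $\phi$. We put
$$\omega=LC\phi,\qquad \delta_{max}=\max_x\delta(x),\qquad \Gamma=\frac1\phi+\mathbb E\,\delta_{max},\qquad \Lambda=\ln\Big(\ell\Big(1+\frac\Gamma\tau\Big)\Big).$$
A number $H\ge\max\{1,\ln\ell\}$ is an *effective dimension* if there is a set $V$ of at most $e^H$ vectors such that every $Qx$ with $x$ feasible is within $H/(\phi\ell)$ of $V$ in the maximum norm.

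**Lemma 1** *Suppose that a matrix of rank $d\ge1$ differs from $Q$ by at most $1/(2\phi C\ell^2)$ in each entry. Then $H=d\ln(3\ell+4\omega\ell^2)$ is an effective dimension. For a fixed Gaussian kernel and arbitrary points in a fixed bounded subset of $\mathbb R^p$, one can take $H=O(\log^{p+1}(\ell+\omega))$.*

The proof is given in Section A. Our next fact bounds the change of the gradient in terms of the normalized cost-reduction
$$\mu_t=4L(\Delta_t-\Delta_{t+1})/\delta_t .$$

**Lemma 2** *The following holds for both strategies.*

1. *$\|g^{(t+1)}-g^{(t)}\|_\infty\le\mu_t$, $\ \alpha_{t+1}\ge\alpha_t-\mu_t$, and $\beta_{t+1}\le\beta_t+\mu_t$.*
2. *If no variable hits a bound in iteration $t$, then $\mu_t\ge\delta_t/2$.*
3. *If $\delta_t>\tau$ for $t=0,\dots,n-1$, then $\sum_{t<n}\mu_t\le2LC\ell\,(1+\ln(\delta_0/\tau))$.*

**Proof:** By (3), $\mu_t\ge2L\theta_t(g_j-g_i)/\delta_t\ge\theta_t\sqrt{Lq_{ij}}$. By the Cauchy–Schwarz inequality, this bounds every entry of $\theta_tQ(\vec e_i-\vec e_j)$ in absolute value. If $x^{(t+1)}_k<u_k$, then $x^{(t)}_k<u_k$ or $k=j$, and in both cases $g^{(t)}_k\ge\alpha_t$. This gives the bound on $\alpha_{t+1}$, and $\beta_{t+1}$ is treated in the same way.

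If no bound is hit, the cost-reduction equals the unconstrained one, so part 2 follows from (3). Finally, (2) gives
$$\sum_{t<n}\mu_t\le4L\int_0^{C\ell\delta_0/2}\frac{ds}{\max\{\tau,2s/(C\ell)\}}=2LC\ell\Big(1+\ln\frac{\delta_0}\tau\Big).\qquad ■$$

For WSS2 we use one result of List and Simon. It combines their bound on the length of delay sequences with their bound on the cost-reduction during such a sequence.

**Lemma 3** ([10, Lemma 4, Theorems 13 and 16]) *Consider $2k+2$ consecutive iterations of WSS2 on an instance (1) with $k$ variables. Their total cost-reduction is at least half of the unconstrained cost-reduction of one of them.*

## 3 A Close Look at Random Linear Terms

This section does not refer to any algorithm. Section 3.1 shows that few variables can be nearly extremal for a short list of gradients. Section 3.2 bounds the size of the level sets of $f$.

### 3.1 Exposed Sets Are Small

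Let $m\ge1$ be an integer and $\gamma\ge0$. A set $S\subseteq[\ell]$ is *$(m,\gamma)$-exposed from below* if there are feasible solutions $x^1,\dots,x^m$, not necessarily distinct, such that
$$\forall i\in S\ \ \exists s\in[m]:\quad g_i(x^s)\le\min_{k\in S}g_k(x^s)+\gamma .$$
It is *$(m,\gamma)$-exposed* if this holds for $g$ or for $-g$. Subsets of exposed sets are exposed, and whether $S$ is exposed depends only on $(w_i)_{i\in S}$.

For non-empty $I\subseteq[\ell]$, let $K_I$ be the smallest number $\ge1$ such that
$$|S|\le K_I\,(\phi\ell\gamma+mH) \tag{4}$$
for all $m,\gamma$ and all $(m,\gamma)$-exposed $S\subseteq I$. Then $K_I$ depends only on $(w_i)_{i\in I}$. Moreover $K_I\le|I|$ and $K_{I\cup J}\le K_I+K_J$. We write $K=K_{[\ell]}$.

**Lemma 4** *If the $w_i$, $i\in I$, are independent with densities bounded by $\phi$, then $\Pr[K_I>17]\le3\ell^{-3}$. Hence $\mathbb E\,K_I^3=O(1)$.*

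**Proof:** Let $\rho=H/(\phi\ell)$. An $(m,\gamma)$-exposed set is $(m',m'\rho)$-exposed for $m'=\max\{m,\lceil\gamma/\rho\rceil\}$, and $m'H\le mH+\phi\ell\gamma$. It therefore suffices to show, simultaneously for all $m$, that every $(m,m\rho)$-exposed $S\subseteq I$ has at most $17mH$ elements. We use a sample compression argument.

Let $S$ be exposed from below by $x^1,\dots,x^m$. Let $k_s$ minimize $g_k(x^s)$ over $k\in S$, and let $v^s\in V$ be within $\rho$ of $Qx^s$. Every $i\in S$ satisfies $0\le\min_s(g_i(x^s)-g_{k_s}(x^s))\le m\rho$. Consequently
$$\Big|\,w_i-\min_s\big(v^s_i-v^s_{k_s}+w_{k_s}\big)\Big|\le3m\rho. \tag{5}$$

Now fix $k_1,\dots,k_m\in I$ and $v^1,\dots,v^m\in V$, and condition on $w_{k_1},\dots,w_{k_m}$. The other indices of $I$ satisfy (5) independently, each with probability at most $6mH/\ell$. The number $Z$ of those that do has $\mathbb E\,e^Z\le e^{6(e-1)mH}\le e^{11mH}$. Thus $\Pr[Z\ge16mH]\le e^{-5mH}$.

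There are at most $(\ell e^H)^m\le e^{2mH}$ choices of indices and vectors. We sum over these choices, over $m$, and over the two signs of $g$. The total failure probability is at most $2\sum_{m\ge1}e^{-3mH}\le3\ell^{-3}$. Outside this event, $|S|\le16mH+m\le17mH$. ■

### 3.2 From Noise to Quadratic Growth

Consider the level set of feasible $x$ with $\Delta(x)\le\epsilon$. Let $R(\epsilon)$ be the maximum of $\|x-x^{opt}\|_1$ on this set, and let $r_i(\epsilon)$ be the length of the range of $x_i$ on it.

**Lemma 5** *Let $h$ be a bounded convex function on an interval of length at most $C$. Let $r(y)$ be the length of the set on which $h(t)-yt$ is within $\epsilon$ of its infimum. If $y$ has a density bounded by $\phi$, then $\mathbb E\,r(y)^2\le89\,\phi C\epsilon$.*

**Proof:** We may assume that the interval has positive length. Consider the probability density on it that is proportional to $\exp((yt-h(t))/\epsilon)$, and let $m(y)$ be its mean. As in every exponential family, differentiation shows that its variance is $\epsilon\,m'(y)$.

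The density is within a factor $e$ of its supremum on a set of length $r(y)$, so it is bounded by $e/r(y)$. Among densities with this bound, the uniform one has the least variance. Hence $r(y)^2\le12e^2\epsilon\,m'(y)$. The claim follows from $\int m'(y)\,dy\le C$. ■

In a $\phi$-smoothed instance, condition on all $w_k$ with $k\ne i$. The function $h(t)=\min\{f(x)+w_it: x\text{ feasible},\,x_i=t\}$ does not depend on $w_i$, so Lemma 5 applies to $r_i(\epsilon)$. The bound $K\le K_{[\ell]\setminus\{i\}}+1$ does not depend on $w_i$ either. Together with Lemma 4, this gives
$$\mathbb E\,K^3=O(1)\qquad\text{and}\qquad\mathbb E\,[K^2r_i(\epsilon)^2]=O(\phi C\epsilon). \tag{6}$$
Our upper bounds use the independence and the density bound only through (6).

**Lemma 6** *For every $\epsilon>0$,*
$$R(\epsilon)^2\le8KC\phi\ell\epsilon+\min\Big\{8K^2H^2C^2,\ 4KH\sum_ir_i(\epsilon)^2\Big\}.$$

**Proof:** Let $\zeta=g(x^{opt})-\alpha(x^{opt})\vec e$, and number the variables so that $|\zeta_1|\le\dots\le|\zeta_\ell|$. Let $\Delta(x)\le\epsilon$ and put $y_p=|x_p-x^{opt}_p|\le C$. By optimality, $\zeta_p<0$ implies $x_p^{opt}=u_p$, and $\zeta_p>0$ implies $x^{opt}_p=l_p$. Thus
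$$\sum_p|\zeta_p|y_p=g(x^{opt})^\top(x-x^{opt})\le\epsilon .$$

The set $[p]$ is $(1,2|\zeta_p|)$-exposed. With $p_0=\lceil KH\rceil\le2KH$, inequality (4) gives $p-p_0\le2K\phi\ell|\zeta_p|$. Therefore
$$\Big(\sum_{p>p_0}y_p\Big)^2\le2\sum_{p>p_0}y_p\cdot C(p-p_0)\le4KC\phi\ell\epsilon .$$
Moreover, $(\sum_{p\le p_0}y_p)^2$ is at most $(p_0C)^2$ and at most $p_0\sum_ir_i(\epsilon)^2$. The lemma follows from $(a+a')^2\le2a^2+2a'^2$. ■

## 4 Smoothed Convergence Rates for SVM-Optimization

Section 4.1 cuts a run into windows and bounds their amortized length. Section 4.2 derives the convergence rates, and Section 4.3 applies them to SVMs.

### 4.1 The Amortized Delay

Fix iterations $0,\dots,n-1$ of a run, all with $\delta_t>\tau$. We cut them into consecutive *windows*. The window starting at $s$ consists of $s,\dots,s'-1$, where $s'>s$ is the first index such that

(i) $s'=n$, or  (ii) $\sum_{s\le t<s'}\mu_t>\delta_s/8$, or  (iii) $\delta_{s'}<\delta_s/2$.

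By this definition and Lemma 2, every iteration $t$ of the window satisfies
$$\sigma_t:=\sum_{s\le r<t}\mu_r\le\frac{\delta_s}8\qquad\text{and}\qquad\frac{\delta_s}2\le\delta_t\le\frac{5\delta_s}4. \tag{7}$$
We will show that the amortized length of this window is $O(K\psi(\delta_s))$, where
$$\psi(\delta)=\min\{\ell,\ H+D(\phi\delta)^a\},\qquad (a,D)=\begin{cases}(1/2,\ \sqrt{H\ell})&\text{for MVP,}\\(1,\ \ell)&\text{for WSS2.}\end{cases}$$
In the following, $\sum_s$ ranges over the starting indices of the windows.

**Lemma 7** *For MVP, $\ n\le3\ell+2\ell\ln(\delta_0/\tau)+3K\sum_s\psi(\delta_s)$.*

**Proof:** We establish three claims about a window $s,\dots,s'-1$.

*Claim 1: In every iteration except possibly the last, a variable hits a bound.* Otherwise Lemma 2 gives $\mu_t\ge\delta_s/4$, and the window ends by (ii).

*Claim 2: No variable is both raised and lowered.* Suppose that $i$ is raised at time $t$ and lowered at time $t'>t$. By Lemma 2 and (7),
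$$\beta_{t'}=g_i^{(t')}\le g_i^{(t)}+\frac{\delta_s}8=\alpha_t+\frac{\delta_s}8\le\alpha_{t'}+\frac{\delta_s}4,$$
which contradicts $\delta_{t'}\ge\delta_s/2$. The opposite order is symmetric.

*Claim 3: At most $2K\psi(\delta_s)$ variables are changed in the window and are free at time $s'$.* Let $S$ be the set of such variables that are raised. By Claim 2, they are below their upper bounds throughout the window. So, when $i\in S$ is raised at time $t$, it minimizes $g^{(t)}$ over $S$.

Cut $[0,\delta_s/8]$ into $m$ intervals of equal length. For each interval that contains some $\sigma_r$, select one such iterate $x^{(r)}$. Every gradient of the window is within $\delta_s/(8m)$ of a selected one in the maximum norm. Hence $S$ is $(m,\delta_s/(4m))$-exposed for every $m$. We choose $m=\lceil\frac12\sqrt{\phi\ell\delta_s/H}\,\rceil$ in (4) and obtain
$$|S|\le K\big(H+\sqrt{H\phi\ell\delta_s}\big).$$
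Since also $|S|\le\ell$, we get $|S|\le K\psi(\delta_s)$. The lowered variables are treated symmetrically.

We now count iterations. By Claims 1 and 2, the length of a window is at most one plus the number of variables that hit a bound in it. Such a variable is still at that bound at time $s'$. There are two cases.

- It was at its other bound at time $s$. Then it has moved a distance $C$ during the window. For MVP, (3) gives $\theta_t\le\mu_t/(2L)$. By Lemma 2, this case occurs at most $\frac2C\sum_t\theta_t\le2\ell(1+\ln(\delta_0/\tau))$ times in the whole run.
- It was free at time $s$. For each variable, the number of windows that turn it from free to non-free exceeds the number that do the opposite by at most one. By Claim 3, this case occurs at most $\ell+2K\sum_s\psi(\delta_s)$ times.

The one extra iteration per window is covered by $1\le K\psi(\delta_s)$. ■

**Lemma 8** *For WSS2, $\ n\le14K\sum_s\psi(\delta_s)$.*

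**Proof:** Let $k\ge2$ be the number of variables changed in the window starting at $s$. A variable $i$ that is changed at time $t$ has $g_i^{(t)}\in[\alpha_t,\beta_t]$, and so $g_i^{(s)}\in[\alpha_s-\delta_s/4,\ \beta_s+\delta_s/4]$. The changed variables thus form a $(1,3\delta_s/2)$-exposed set, and $k\le\frac32K\psi(\delta_s)$.

After freezing all other variables, the window is a run of WSS2 on $k$ variables. By Lemma 3, (3) and (7), any $2k+2$ consecutive iterations in it reduce the cost by at least $\delta_s^2/(64L)$. Their values $\mu_t$ therefore sum to at least $\delta_s/20$. Since $3/20>1/8$, the window has at most $3(2k+2)\le9k$ iterations. ■

The function $\psi$ is non-decreasing, and $\chi(\delta)=\psi(\delta)/\delta$ is non-increasing. The next lemma charges the windows to the weighted cost-reduction
$$W=\sum_{t<n}\mu_t\,\chi(\delta_t).$$

**Lemma 9** *For both strategies, $\ \sum_s\psi(\delta_s)\le14W+\ell+2\ell\ln(\delta_0/\tau)$.*

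**Proof:** The last window contributes at most $\ell$. A window that ends by (ii) adds at least $\frac{\delta_s}8\chi(5\delta_s/4)\ge\psi(\delta_s)/10$ to $W$. These windows contribute at most $10W$.

For the other windows, use the potential $\Psi(\delta)=\int_\tau^\delta\chi$. It is non-negative at $\delta_0,\dots,\delta_{n-1}$, and $\Psi(\delta_0)\le\ell\ln(\delta_0/\tau)$. Since $\delta_{t+1}\le\delta_t+2\mu_t$, it increases by at most $2\mu_t\chi(\delta_t)$ in iteration $t$. Its decreases along $\delta_0,\dots,\delta_{n-1}$ therefore sum to at most $\ell\ln(\delta_0/\tau)+2W$. Over a window that ends by (iii) with $s'<n$, it decreases by at least $\frac{\delta_s}2\chi(\delta_s)=\psi(\delta_s)/2$. ■

### 4.2 From the Delay to Convergence Rates

**Theorem 10** *Every $\phi$-smoothed instance with effective dimension $H$ satisfies*
$$\mathbb E\,T(\tau)=O\Big(\omega\sqrt H\,\ell^{3/2}+(1+\omega H^2)\,\ell\Lambda\Big)\quad\text{for MVP},$$
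$$\mathbb E\,T(\tau)=O\Big(\omega\,\ell^{2}+(1+\omega H^2)\,\ell\Lambda\Big)\quad\text{for WSS2}.$$
*The hidden constants are absolute.*

**Proof:** By Lemmas 7, 8 and 9,
$$n=O\big(KW+K\ell(1+\ln(\delta_0/\tau))\big).$$
We have $\ln(\delta_0/\tau)\le\Lambda+\sqrt{\delta_{max}/\Gamma}$. By (6) and the Cauchy–Schwarz inequality, the second term contributes $O(\ell\Lambda)$ in expectation. It remains to bound $W$ by a quantity that does not depend on the run.

For $k\in\mathbb Z$, put
$$\epsilon_k=2^{-k}\frac{C\ell}\phi,\qquad R_k=R(\epsilon_k),\qquad Y_k=\frac{R_k^2}{C\phi\ell\epsilon_k}=2^k\Big(\frac{R_k}{C\ell}\Big)^2 .$$
From $R_k\le C\ell$, Lemma 6 and (6), we obtain
$$Y_k\le2^k,\qquad Y_k\le8K+8K^2\,2^k(H/\ell)^2,\qquad\mathbb E[KY_k]=O(H). \tag{8}$$

Let $W_k$ be the part of $W$ that comes from iterations with $\epsilon_k/2<\Delta_t\le\epsilon_k$. By (2), these iterations have $\delta_t\ge\epsilon_k/R_k$. They reduce the cost by at most $\epsilon_k$ in total, so their values $\mu_t$ sum to at most $4LR_k$. Since $\phi\epsilon_k/R_k=(2^kY_k)^{-1/2}$, we get
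$$W_k\le4LR_k\,\chi(\epsilon_k/R_k)=4\omega\ell\,\min\big\{\ell Y_k,\ \ HY_k+D\,2^{-ak/2}\,Y_k^{1-a/2}\big\}. \tag{9}$$
Let $k_1=\lceil2\Lambda/\ln2\rceil$. We distinguish three ranges of $k$.

*Range $k<0$.* Insert $Y_k\le2^k$ into (9), using the second entry of the minimum for MVP and the first for WSS2. In both cases $W_k\le4\omega\ell(H+D)2^{k/2}$. These terms sum to $O(\omega\ell(H+D))$.

*Range $0\le k<k_1$.* If $2^k\le(\ell/H)^2$, then $Y_k\le16K^2$ by (8). Otherwise $D\,2^{-ak/2}\le H$, because $D=H(\ell/H)^a$. In either case,
$$W_k\le4\omega\ell\,\big(16K^2D\,2^{-k/4}+H(1+2Y_k)\big).$$
Multiply by $K$, sum over $k$ and take expectations. By (6) and (8), the result is $O(\omega\ell D+\omega H^2\ell\Lambda)$.

*Range $k\ge k_1$.* We use $\delta_t>\tau$, $\chi(\delta_t)\le\ell/\tau$ and $2^{-k_1}\le(\phi\tau/\ell)^2$. Together, these iterations contribute at most $4L\ell\epsilon_{k_1}/\tau^2\le4\omega$ to $W$.

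Altogether, $\mathbb E\,T(\tau)=O(\omega\ell D+(1+\omega H^2)\ell\Lambda)$. ■

By Lemma 1, every instance has an effective dimension $H=O(\ell\log(\ell+\omega))$. So for every positive semidefinite kernel, both strategies need only $\mathrm{poly}(\ell,\omega)\cdot\Lambda$ expected iterations.

### 4.3 Regression and Classification Revisited

In SV Regression, the coefficients $w_i=y_i-\varepsilon_0$ and $w_{N+i}=y_i+\varepsilon_0$ share one label and are not independent. This does not affect the result.

**Theorem 11** *Theorem 10 holds for SV Regression if the labels are independent, with finite means and densities bounded by some $\phi\ge1/(2\varepsilon_0)$.*

**Proof:** We have to verify (6). Lemma 4 applies to $I=[N]$ and to $J=[\ell]\setminus[N]$, and $K\le K_I+K_J$. Hence $\mathbb E\,K^3=O(1)$.

Condition on all labels except $y_i$. This fixes the bound $K\le K_{[\ell]\setminus\{i,N+i\}}+2$, where $K_\emptyset=0$. The label $y_i$ enters $f$ only through the term $-y_ic_i$, and $|c_i|\le C$. By Lemma 5, the length $\tilde r$ of the range of $c_i$ on the level set has $\mathbb E\,\tilde r^2\le178\,\phi C\epsilon$.

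Let $o_i=\min\{x_i,-x_{N+i}\}\in[0,C]$. Then $x_i=\max\{c_i,0\}+o_i$ and $x_{N+i}=\min\{c_i,0\}-o_i$. Moving both variables towards zero by $o_i$ is feasible and reduces the cost by $2\varepsilon_0o_i$. On the level set we therefore have $o_i^2\le C\epsilon/(2\varepsilon_0)\le\phi C\epsilon$. Thus $r_i(\epsilon)$ and $r_{N+i}(\epsilon)$ are at most $\tilde r+\sqrt{\phi C\epsilon}$, and (6) follows. ■

In the next two corollaries, the kernel is a fixed Gaussian or polynomial kernel, and the data points lie anywhere in a fixed bounded subset of $\mathbb R^p$. We assume $C\le\mathrm{poly}(\ell)$ and $\tau\le1/2$. Note that $\delta_{max}\le2\|w\|_\infty+2LC\ell$ for the problems of Example 1. Theorem 11 and Lemma 1 now give the following.

**Corollary 12** *Consider SV Regression with a fixed tube width and independent labels whose densities and absolute first moments are bounded by constants. Then*
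$$\mathbb E\,T(\tau)=\tilde O\big(C\ell^{3/2}+(1+C)\,\ell\log1/\tau\big)$$
*for MVP, where $\tilde O$ hides powers of $\log\ell$. For WSS2, the first term is replaced by $O(C\ell^2)$.*

For $C=O(\ell^{-1/2})$, which corresponds to a regularization parameter of order $\ell^{-1/2}$, MVP thus needs $\tilde O(\ell\log1/\tau)$ iterations. Starting from $\vec0$, it takes $\Omega(\ell)$ iterations merely to produce $\Omega(\ell)$ support vectors.

**Corollary 13** *Take any instance of normalized C-SV Classification or of the 1-class SVM. Add independent noise, uniform in $[0,\tau/2]$, to each $w_i$, and run MVP with tolerance $\tau/2$. The result meets tolerance $\tau$ for the original instance. The expected number of iterations is $\tilde O(\ell+C\ell^{3/2}/\tau)$, where $\tilde O$ hides powers of $\log(\ell/\tau)$.*

**Proof:** The noise changes $\delta(x)$ by at most $\tau/2$. Apply Theorem 10 with $\phi=2/\tau$. ■

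## 5 Matching Lower Bounds

We construct instances with $\omega=O(1)$ and rank $O(\log\ell)$, so that $H=O(\log^2\ell)$. At tolerance $\tau=1$ they have $\Lambda=O(\log\ell)$. Theorem 10 then gives $O(\ell^2)$ iterations for WSS2 and $O(\ell^{3/2}\log\ell)$ for MVP.

Both constructions use the box $[0,1]^\ell$. A variable is *empty* at $0$ and *full* at $1$. Each variable has a vector $z_i\in\mathbb R\times\mathbb R^d$ and an offset $c_i$. We specify a starting point $x^{(0)}$, which determines $b$, and a vector $h^{(0)}$. We set $Q_{ij}=z_i^\top z_j$ and choose $w$ so that
$$g_i(x)=z_i^\top h+c_i+\xi_i,\qquad h=(h_1,h_2)=h^{(0)}+\sum_k\big(x_k-x^{(0)}_k\big)z_k .$$
The $\xi_i$ are independent and uniform in $[0,0.1]$, so the instance is $10$-smoothed. The starting point does not depend on them. Note that $q_{ij}=\|z_i-z_j\|^2$.

Let $v_0,\dots,v_M\in\mathbb R^d$ be unit vectors with $|v_s^\top v_t|\le1/16$ for $s\ne t$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d=O(\log M)$.

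Both instances contain the following *engine*.

- There are $2N$ *donors*, initially full, with $z_i=0$ and $c_i=1$.
- There are two groups $E^+$ and $E^-$ of $N$ *receivers* each, initially empty, with $z_i=(\pm1,0)$ and $c_i=-1$.

An *engine step* moves one unit from a donor to a receiver. In our runs it flips the sign of $h_1$, and the algorithm must then move $M$ small particles one by one before the next engine step.

### 5.1 The Second Order Strategy

**Theorem 14** *For $\ell=6M$, there is a $10$-smoothed instance with $C=1$, $L=104$ and rank $O(\log\ell)$ on which WSS2, from a fixed starting point, performs at least $\ell^2/18$ iterations with $\delta>1$ and $\Delta>1$. This holds for every outcome of the noise.*

**Proof:** Let $N=M$, $\eta=1/(20M)$ and $h^{(0)}=(-0.6,0)$. For $t\in[M]$, add two variables with offset $-1$. The variable $A_t$ has vector $(2,10v_t)$ and initial value $1-\eta$. The variable $B_t$ has vector $(-2,10v_t)$ and initial value $1$.

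Suppose that $h=(-s,0)$ with $0.4\le s\le0.6$. Apart from the noise, $g_i+1$ has the following values.

| $A_t$ | $E^+$ | $E^-$ | $B_t$ | donors |
|---|---|---|---|---|
| $-2s$ | $-s$ | $s$ | $2s$ | $2$ |

WSS2 chooses $j$ so as to maximize the slope $(g_j-g_i)/\|z_j-z_i\|$.

As long as some $A_t$ is not full, such a variable is raised. The slope towards $B_t$ is at least $1.5/4$. Every other variable is at distance at least $10$, so its slope is at most $3.3/10$. Thus $B_t$ is lowered. The unconstrained step length is at least $1.5/16>\eta$. Hence $A_t$ becomes full, $B_t$ becomes $1-\eta$, and $h$ increases by $(4\eta,0)$. After $M$ iterations, $h=(-0.4,0)$.

Next, the empty receiver in $E^+$ with the smallest noise is raised. The receivers of a group are filled in increasing order of noise, so no full receiver in $E^+$ has a larger gradient. The slope is at least $2.3$ towards a full donor and at most $0.45$ towards any other eligible variable. So an engine step is made, and $h=(0.6,0)$.

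This is the mirror image of the initial situation, with the roles of $A_t,B_t$ and of $E^+,E^-$ exchanged. We obtain $2N$ rounds of $M+1$ iterations, each with $\delta\ge1.5$. By (3), the last engine step reduces the cost by more than $1$, so $\Delta>1$ before it. ■

### 5.2 The First Order Strategy

For MVP, we must keep the particles from merging in the variable with the smallest gradient. We use $h_2$ as a pointer to the next destination, and each move advances the pointer. Its effect on the gradient has order $1/M$, so we suppress the noise by taking about $M\log M$ copies of each destination.

**Theorem 15** *For infinitely many $\ell$, there is a $10$-smoothed instance with $C=1$, $L=13$ and rank $O(\log\ell)$ on which MVP, from a fixed starting point and with probability $1-o(1)$, performs $\Omega(\ell^{3/2}/\sqrt{\log\ell})$ iterations with $\delta>1$ and $\Delta>1$.*

**Proof:** Let $M$ be large, and put $\eta=1/(60M)$, $k=\lceil48M\ln M\rceil$, $N=Mk$ and $h^{(0)}=(-0.75,\ \eta v_0)$. We add the following variables to the engine.

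| Variables | Number | $z_i$ | $c_i$ | Initial value |
|---|---|---|---|---|
| site $B_t$, $t\in[M]$ | $k$ per site | $(3,\ v_t-v_{t-1})$ | $0$ | $0$ |
| site $A_t$, $t\in[M]$ | $k$ per site | $(-3,\ v_{t-1}-v_t)$ | $0$ | $0$ |
| site $B_*$ | $k$ | $(3,\ 0)$ | $-\eta/2$ | $0$ |
| site $A_*$ | $k$ | $(-3,\ 0)$ | $-\eta/2$ | $0$ |
| small sources | $M$ | $(-3,\ 0)$ | $1/2$ | $\eta$ |
| large source | $1$ | $(-3,\ -15\eta v_M)$ | $1/4$ | $1/15$ |

The *leader* of a site is its variable with the smallest noise, which is almost surely unique. Since $\Pr[\xi_i<\eta/4]=1/(24M)$, all leaders have $\xi_i<\eta/4$ with probability at least $1-(2M+2)/M^2$. We assume this event. No leader will become full, so the other variables of its site stay empty. We therefore identify each site with its leader.

Throughout the run, $h_2$ will equal $\eta v_t$ or $2\eta v_t$ for some $t\in\{0,\dots,M\}$. The quantity $g_i-3h_1$ is then

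- less than $-\frac{15}{16}\eta+\frac14\eta$ at $B_{t+1}$,
- in $[-\eta/2,-\eta/4)$ at $B_*$,
- at least $\frac{15}{16}\eta$ at $B_t$,
- in $[-\eta/4,\eta/2)$ at all other $B$-sites.

The same calculation applies to $g_i+3h_1$ at the $A$-sites. Omitting sites that do not exist, the gradients are ordered as follows:
$$B_{t+1}<B_*<\text{other $B$-sites}<B_t,\qquad A_t<A_*<\text{other $A$-sites}<A_{t+1}. \tag{10}$$
For large $M$, the gradients of the $B$-sites are within $0.01$ of $3h_1$, and those of the $A$-sites are within $0.01$ of $-3h_1$. The large source lies above all $A$-sites, and the small sources lie above the large one. We count the sources as part of the $A$-side. Two kinds of iterations occur.

(a) *Let $0.65\le|h_1|\le0.75$, and let the side with positive gradients contain a non-empty variable.* The engine gradients lie in $[-1-|h_1|,\ 1.1]$, strictly between the leaders of the two sides. So MVP raises the lowest leader of the negative side and lowers the highest non-empty variable of the positive side. We have $g_j-g_i>3.8$ and $q_{ij}\le52$, so the unconstrained step length exceeds $1/15$. A mass of at most $1/15$ is therefore moved completely.

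(b) *Let $h_1=\mp0.25$, and let the sources be empty.* The receivers in $E^\pm$ have gradients at most $-1.15$, and all other gradients are at least $-0.76$. The donors have gradients at least $1$, and all other non-empty variables have gradients at most $0.76$. So MVP makes an engine step, after which $h_1=\pm0.75$.

We now follow the run, using (a), (b) and (10).

*First round.* For $t=1,\dots,M$, a small source is emptied into $B_t$. This changes $h_2$ from $\eta v_{t-1}$ to $\eta v_t$ and increases $h_1$ by $6\eta$. Afterwards $h_1=-0.65$. The large source is then emptied into $B_*$, which gives $h=(-0.25,\ 2\eta v_M)$. An engine step leads to $h=(0.75,\ 2\eta v_M)$.

*Backward round.* For $t=M,\dots,1$, the mass $\eta$ moves from $B_t$ to $A_t$. This changes $h_2$ from $2\eta v_t$ to $2\eta v_{t-1}$ and decreases $h_1$ by $6\eta$. Now $B_*$ is the only non-empty $B$-site, and its mass $1/15$ moves to $A_*$. This gives $h_1=0.25$, and an engine step leads to $h=(-0.75,\ 2\eta v_0)$.

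*Forward round.* For $t=1,\dots,M$, the mass $\eta$ moves from $A_t$ to $B_t$, and $h_2$ becomes $2\eta v_t$. Then the mass $1/15$ moves from $A_*$ to $B_*$, and an engine step leads to $h=(0.75,\ 2\eta v_M)$.

Backward and forward rounds alternate until the engine is used up. This gives $2N$ rounds of $M+2$ iterations, each with $\delta>2$. The last engine step reduces the cost by more than $1$. Since $N=\Theta(\ell)$ and $\ell=\Theta(M^2\log M)$, the theorem follows. ■

**Concluding Remarks:** Both features of the bound for MVP depend on the noise. With $\xi=0$, $k=1$ and $N=M$, the proof of Theorem 15 gives $\Omega(\ell^2)$ iterations. The logarithmic dependence on $\tau$ fails already for
$$f(x)=\tfrac12(x_1-x_2)^2-2\tau(x_1+x_2)$$
on $[0,1]^3$, started at $(0,0,1)$. While $x_3>0$, both strategies keep $|x_1-x_2|\le2\tau$ and $\delta\ge2\tau$, and they lower $x_3$ by at most $4\tau$ per iteration.

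Our lower bounds use kernels of logarithmic rank and starting points with free variables. We do not know whether the exponents are smaller for the starting point $\vec0$, or for a Gaussian kernel in a fixed dimension. It is also open whether noise in the data points alone gives a subquadratic bound for classification.

## A Proof of Lemma 1

Let $\tilde Q$ be the approximating matrix and put $\rho=1/(2\phi\ell)$. For feasible $x$ we have $\|x-l\|_1\le C\ell$. Hence $\tilde Q(x-l)$ is within $\rho$ of $Q(x-l)$ in the maximum norm, and its norm is at most $LC\ell+\rho$.

These vectors lie in a space of dimension $d$. By the usual volume argument, they are covered by at most
$$\Big(1+\frac{2(LC\ell+\rho)}\rho\Big)^d=(3+4\omega\ell^2)^d\le e^H$$
balls of radius $\rho$. Shifting the centers by $Ql$ gives a set $V$ with accuracy $2\rho\le H/(\phi\ell)$.

For the Gaussian kernel we have $L=1$, and we use the standard factorization
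$$e^{-\gamma\|z-z'\|^2}=e^{-\gamma\|z\|^2}\,e^{-\gamma\|z'\|^2}\,e^{2\gamma z^\top z'} .$$
Replace the last factor by its Taylor polynomial of degree $m-1$. The resulting matrix has rank at most $m^p$. If $|2\gamma z^\top z'|\le c$ on the given bounded set, each entry changes by at most $e^cc^m/m!$. This is at most $1/(2\omega\ell^2)$ for some $m=O(\log(\ell+\omega))$, and the first part applies. ■
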